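# Necessary and Sufficient Conditions for the Consistency of Empirical Risk Minimization with Unbounded Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Borel loss functions with values in $[0,\infty]$ for which Empirical Risk Minimization (ERM) is strictly consistent under every distribution are characterized by the absence of two explicit configurations, neither of which involves a probability measure. The same criterion decides which countable lists of moment conditions guarantee consistency, and it leads to a bound in terms of the VC dimension.

For pattern recognition with an infinite loss on a reliable region, the criterion replaces the sufficient condition of Muselli and Ruffino with an exact one, and determines when their tolerance parameter can be removed.

## 1 Introduction

The distribution that generates a training set is normally unknown. A condition for the consistency of a learning method is therefore most useful when it can be checked on the loss function alone. For Empirical Risk Minimization (ERM) with a binary loss, the classical condition of this kind is the finiteness of the VC dimension [1, 2].

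Many losses of interest are unbounded, and a loss that forbids certain errors is even infinite. Muselli and Ruffino [3] considered classifiers that pay an infinite price for mistakes in a region of reliable data. They extended to this case the equivalence between strict consistency and one-sided uniform convergence, and concluded that a finite VC dimension ensures consistency under every distribution.

Their result concerns one particular loss. It also depends on a tolerance $\tau>0$: forbidden errors are charged as ordinary ones if their probability is below $\tau$. With this tolerance a finite VC dimension is not necessary, and without it a finite VC dimension is not sufficient. The exact distribution-free criteria that we know in the literature do not fill the gap, since they concern bounded functions.

This paper gives an exact criterion for every Borel loss with values in $[0,\infty]$. ERM is strictly consistent under all distributions if and only if two configurations are absent. The first is a Cantor set on which the loss can be made small at finitely many prescribed points and large away from them. The second, called a ladder, is a sequence of losses, each controlled at all the earlier points of a sequence and much larger at its own point. No continuity, separability or envelope is assumed, and moment conditions are handled by a small change in the definition of a ladder.

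The proof also shows that an integrable envelope for the losses of bounded risk, usually taken as a hypothesis, is a consequence of consistency under all distributions. This yields a rate of convergence. The last section applies the criterion to the loss of [3] and to linear models.

## 2 The framework and the known conditions for consistency

Let $Z$ be a Borel subset of a complete separable metric space, let $\Lambda$ be a nonempty standard Borel space, and let $Q:Z\times\Lambda\to[0,\infty]$ be a Borel *loss function*. The examples $z_1,\dots,z_l$ are independent with distribution $F$, and $F_l$ is their empirical measure. The expected and empirical risks are

$$R(\alpha)=\int Q(z,\alpha)\,dF(z),\qquad R_{emp}(\alpha)=\frac1l\sum_{j=1}^l Q(z_j,\alpha).$$

We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $Ff=\int f\,dF$. The norm of $L^2(F)$ is $\|\cdot\|_2$. We use Vapnik's notion of consistency [2], with infinite risks admitted as in [3].

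**Definition 1.** *ERM is* strictly consistent *for $Q$ and $F$ if, for every $c\in[0,\infty]$ such that $\Lambda(c)=\{\alpha:R(\alpha)\ge c\}$ is nonempty, $\inf_{\Lambda(c)}R_{emp}$ converges in probability to $\inf_{\Lambda(c)}R$ in the topology of $[0,\infty]$.*

In pattern recognition, $Z\subset D\times\{-1,1\}$ is the set of admissible pairs $(x,y)$, and the binary loss $Q_b(z,\alpha)$ indicates whether the classifier $\varphi(x,\alpha)$ differs from $y$. Given a Borel region $C\subset Z$, put

$$T_\alpha=\{z\in C:Q_b(z,\alpha)=1\},\qquad Q'(z,\alpha)=\begin{cases}\infty& z\in T_\alpha,\\ Q_b(z,\alpha)& z\notin T_\alpha.\end{cases}$$

The loss with tolerance, $Q_\tau(\cdot,\alpha)$, equals $Q'(\cdot,\alpha)$ if $F(T_\alpha)\ge\tau$ and $Q_b(\cdot,\alpha)$ otherwise. The risks carry the same marks as the losses. (In [3], $T_\alpha$ is identified with its set of inputs, whose labels are regarded as certain.) The result to be improved is the following, where $\infty-\infty$ is read as $0$.

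**Theorem 1 (Muselli and Ruffino [3]).** *Let $\tau>0$. ERM is strictly consistent for $Q_\tau$ and $F$ if and only if $\mathbf P\{\sup_\alpha(R_\tau(\alpha)-R_{\tau,emp}(\alpha))>\varepsilon\}\to0$ for all $\varepsilon>0$. If the classifiers have finite VC dimension, this holds for every $F$, at an exponential rate.*

Three kinds of exact conditions are available elsewhere.

- For a fixed $F$, Vapnik and Chervonenkis [4] characterized one-sided uniform convergence of bounded losses, and Talagrand [5, 6] characterized two-sided convergence. These conditions involve $F$.
- For bounded classes, convergence uniformly in $F$ is characterized by entropy [7] and by scale-sensitive dimensions [8].
- The result closest to ours is due to van Handel [9]. A bounded class that is separable for pointwise convergence has two-sided uniform convergence under every $F$ if and only if it contains no Boolean $\sigma$-independent sequence. This is a sequence of functions realizing every infinite pattern of values below and above two fixed levels.

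Two-sided convergence under every $F$ forces boundedness up to additive constants [7], so that theory cannot reach unbounded losses. Results for such losses give sufficient conditions, based on compactness and semicontinuity [10, 11], on moments [2, 12], or on small-ball estimates [13]. For constraints imposed almost everywhere, [14] obtains approximate feasibility.

We use the following standard tools. Projections of Borel sets are universally measurable and admit universally measurable selections [15]. Hence our suprema are measurable, and bounded suprema can be approached by measurable choices of $\alpha$. Borel probabilities on $Z^k$ are inner regular with respect to compact sets.

Next, let $0\le f_\alpha\le H$ be a Borel family with $\|H\|_2<\infty$, and put $Y=\sup_\alpha(Ff_\alpha-F_lf_\alpha)$. Let $Y_j'$ be the value obtained on replacing $z_j$ with an independent copy $z_j'$. By [16], the bound $\sum_j\mathbf E[(Y-Y_j')_+^2\mid z_1,\dots,z_l]\le v$ implies $\mathbf P\{Y>\mathbf EY+t\}\le e^{-t^2/(4v)}$. Since $Y-Y_j'\le H(z_j')/l$, we have

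$$\mathbf P\{Y>\mathbf EY+\varepsilon\|H\|_2\}\le e^{-l\varepsilon^2/4}.\tag{1}$$

If the subgraphs $\{(z,u):u<f_\alpha(z)\}$ have VC dimension at most $h$, where $h\ge1$, then

$$\mathbf EY\le c_0\|H\|_2\sqrt{h/l}\tag{2}$$

with a universal constant $c_0$ [17, Theorems 2.6.7 and 2.14.1].

## 3 An exact criterion for unbounded loss functions

Fix finite Borel functions $1\le W_1\le W_2\le\cdots$ on $Z$, and let $\mathcal P$ be the set of distributions that integrate all of them. The main case is $W_k\equiv1$, where $\mathcal P$ contains every distribution. Any countable list of finite-moment conditions can be written in this form.

A *Cantor set* is a set homeomorphic to $\{0,1\}^{\mathbb N}$.

**Definition 2.** *The loss $Q$* resolves *a Cantor set $K\subset Z$ if there are real numbers $0\le s<t$ with the following property. For every finite nonempty $S\subset K$ and every compact $L\subset K\setminus S$, some $\alpha$ satisfies*

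$$Q(\cdot,\alpha)\le s\ \text{ on } S,\qquad Q(\cdot,\alpha)\ge t\ \text{ on } L.$$

**Definition 3.** *A* ladder *is an infinite sequence of points $\zeta_i\in Z$, parameters $\alpha_i\in\Lambda$ and real numbers $c_i\ge W_i(\zeta_i)$ such that*

$$Q(\zeta_i,\alpha_j)\le c_i\ \text{ for all } j>i,\qquad Q(\zeta_i,\alpha_i)\ge i\,c_i .$$

Subsequences of a ladder are ladders, and a bounded loss has none. Every finite subset of a resolved Cantor set is shattered by the sets $\{z:Q(z,\alpha)\le s\}$, so a finite VC dimension excludes the first configuration.

The asymmetry in Definition 2 matters. The indicators of the finite subsets of $[0,1]$ resolve no Cantor set, whereas the indicators of their complements resolve all of them. Yet the two classes have the same restrictions to finite sets, and neither contains a Boolean $\sigma$-independent sequence.

For finite $M,N>0$ put

$$X_l(M)=\sup_\alpha\big(R(\alpha)\wedge M-R_{emp}(\alpha)\big),\qquad \Delta_l^N=\mathbf E\sup_\alpha\,(F-F_l)\big(Q(\cdot,\alpha)\wedge N\big)\ge0.$$

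Five lemmas prepare the main result. The first is Vapnik's argument [2] with a cap on the risk. It contains the equivalence in Theorem 1, because $R_\tau$ and $R_{\tau,emp}$ take values in $[0,1]\cup\{\infty\}$.

**Lemma 1.** *ERM is strictly consistent for $Q$ and $F$ if and only if $\mathbf P\{X_l(M)>\varepsilon\}\to0$ for all $M,\varepsilon>0$.*

*Proof.* Suppose that $R(\alpha)\wedge M-R_{emp}(\alpha)>\varepsilon$, and let $c$ be the largest multiple of $\varepsilon/2$ not exceeding $R(\alpha)\wedge M$. Then $\inf_{\Lambda(c)}R_{emp}<c-\varepsilon/2$. Only finitely many $c$ can occur, and under strict consistency each of these events has vanishing probability.

Conversely, let $r=\inf_{\Lambda(c)}R$. For every $M$ we have $\inf_{\Lambda(c)}R_{emp}\ge r\wedge M-X_l(M)$. If $r<\infty$, the matching upper bound follows from the law of large numbers applied to a nearly optimal $\alpha\in\Lambda(c)$. □

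The next definition is a one-sided variant of Talagrand's witness of irregularity [5, 6]. Its essential feature is that the parameter is chosen without looking at the points where the loss must be large.

**Definition 4.** *A* witness *for $F$ consists of real levels $0\le s<t$ and a Borel set $B$ with $F(B)>0$, having the following property. For all $k,m\ge1$ and every Borel $G\subset B^k\times B^m$ of positive product measure, there is a universally measurable $a:B^k\to\Lambda$ such that*

$$\{(u,v)\in G:\ Q(u_i,a(u))\le s\text{ for all } i,\ \ Q(v_j,a(u))\ge t\text{ for all } j\}$$

*has positive product measure.*

**Lemma 2.** *If $\Delta_l^N\not\to0$ for some $N$, then $F$ has a witness.*

*Proof.* Let $\Delta_l^N\ge\delta>0$ for infinitely many $l$, and choose an integer $n$ with $\eta=N/n<\delta/2$. Pointwise,

$$\eta\sum_{i=1}^{n-1}\mathbf 1\{Q>i\eta\}\ \le\ Q\wedge N\ \le\ 2\eta+\eta\sum_{i=1}^{n-1}\mathbf 1\{Q\ge(i+1)\eta\}.$$

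Integrate the left inequality with respect to $F_l$ and the right one with respect to $F$. It follows that, for some pair $s=i\eta$, $t=(i+1)\eta$, the sets $U_\alpha=\{Q(\cdot,\alpha)\le s\}$ and $V_\alpha=\{Q(\cdot,\alpha)\ge t\}$ satisfy

$$\mathbf E\sup_\alpha\big(F_l(U_\alpha)+F(V_\alpha)\big)\ge1+\frac{\delta-2\eta}{N}\tag{3}$$

for infinitely many $l$. Choose $\hat\alpha_l$ measurably so that it attains this supremum within $1/l$, and define the random measures

$$\nu_l=F_l(\,\cdot\cap U_{\hat\alpha_l}),\qquad \pi_l=F(\,\cdot\cap V_{\hat\alpha_l}).$$

Let $\mathcal A$ be a countable algebra generating the Borel sets. Regard $(\nu_l,\pi_l)$ as a random point of the compact metrizable space $[0,1]^{\mathcal A}\times[0,1]^{\mathcal A}$. From now on $l$ runs through a subsequence along which (3) holds and these points converge in law.

By the law of large numbers, the limit law is concentrated on the closed set of pairs of finitely additive set functions bounded by $F$ on $\mathcal A$. By (3), its support contains a pair $(\nu,\pi)$ with $\nu(Z)+\pi(Z)>1$. Being dominated by $F$, both extend to Borel measures, with densities $\psi,\chi$ taking values in $[0,1]$. Since $F(\psi+\chi)>1$, the set

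$$B=\{\psi>0,\ \chi>0\}$$

has positive measure. We show that $(s,t,B)$ is a witness.

Let $G\subset B^k\times B^m$ have positive measure, so that $\gamma=(\nu^k\times\pi^m)(G)>0$. Choose a finite disjoint union $G'$ of boxes with sides in $\mathcal A$ such that $F^{k+m}(G\triangle G')<\gamma/4$. Then $(\nu^k\times\pi^m)(G')>3\gamma/4$. The left side is a polynomial in finitely many coordinates of $(\nu,\pi)$, and this pair lies in the support of the limit law. Hence

$$\liminf_l\mathbf P\{(\nu_l^k\times\pi_l^m)(G')>3\gamma/4\}>0 .$$

For bounded measurable $f$ on $Z^k$, the average $\int f\,dF_l^k$ converges in probability to $\int f\,dF^k$, since its bias and variance are $O(1/l)$. Therefore, with probability tending to one,

$$(\nu_l^k\times\pi_l^m)(G\triangle G')\le(F_l^k\times F^m)(G\triangle G')<\gamma/4 .$$

Together these facts give

$$\liminf_l\mathbf P\{(\nu_l^k\times\pi_l^m)(G)>\gamma/2\}>0.\tag{4}$$

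Write $G_u$ for the section of $G$ at $u$. Let $A$ be the set of $u\in B^k$ for which some $\alpha$ satisfies

$$u\in U_\alpha^k,\qquad F^m(G_u\cap V_\alpha^m)>0.\tag{5}$$

This is the projection of a Borel set. By the definition of $\nu_l$ and $\pi_l$ we have $(\nu_l^k\times\pi_l^m)(G)\le F_l^k(A)$, and the right side tends to $F^k(A)$ in probability. Thus (4) gives $F^k(A)>0$. For $u\in A$ select $a(u)$ measurably so that (5) holds, and let $a$ be constant elsewhere. Fubini's theorem completes the proof. □

The measure is now eliminated by a construction in the spirit of Mycielski's theorem [18]. That theorem deals with relations of full measure, while ours hold only on sets of positive measure.

**Lemma 3.** *If some distribution has a witness, then $Q$ resolves a Cantor set.*

*Proof.* Let $(s,t,B)$ be the witness and put $\Sigma_n=\{0,1\}^n$. We construct compact sets $G_n\subset B^{\Sigma_n}$ of positive product measure with three properties.

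(a) If $w\in G_{n+1}$ and $e:\Sigma_n\to\{0,1\}$, then $(w_{\sigma e(\sigma)})_{\sigma\in\Sigma_n}\in G_n$.

(b) For each nonempty proper subset $I\subset\Sigma_n$ there is a map $a_{n,I}:B^I\to\Lambda$ such that, for every $w\in G_n$, the parameter $\alpha=a_{n,I}((w_\sigma)_{\sigma\in I})$ satisfies $Q(w_\sigma,\alpha)\le s$ for $\sigma\in I$ and $Q(w_\sigma,\alpha)\ge t$ for $\sigma\notin I$.

(c) The projection $P_\sigma$ of $G_n$ on each coordinate $\sigma\in\Sigma_n$ has diameter at most $2^{-n}$.

For $G_0$ take a compact subset of $B$ with positive measure and diameter at most one. Suppose that $G_n$ is given. If a set $G$ of pairs $(z,y)$ has product measure $p$, then by the Cauchy–Schwarz inequality

$$\{(z,z',y):(z,y)\in G,\ (z',y)\in G\}$$

has measure at least $p^2$. Doubling each coordinate of $G_n$ in turn shows that the points of $B^{\Sigma_{n+1}}$ satisfying (a) form a set of positive measure.

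Apply Definition 4 successively for the finitely many nonempty proper subsets $I\subset\Sigma_{n+1}$, each time retaining a Borel subset of positive measure. This gives (b). By separability, the remaining set meets some box with sides of diameter at most $2^{-n-1}$ in positive measure. Let $G_{n+1}$ be a compact subset of this intersection with positive measure.

By (a), $P_{\sigma0}\cup P_{\sigma1}\subset P_\sigma$. For $\omega\in\{0,1\}^{\mathbb N}$, the compact sets $P_{\omega|n}$ therefore shrink to a point $\kappa(\omega)$, and $\kappa$ is continuous by (c). We claim that

$$(\kappa(\omega^\sigma))_{\sigma\in\Sigma_n}\in G_n\quad\text{whenever each }\omega^\sigma\text{ begins with }\sigma.\tag{6}$$

Indeed, take $n'>n$ and any $w\in G_{n'}$. Repeated use of (a) gives $(w_{\omega^\sigma|n'})_{\sigma\in\Sigma_n}\in G_n$. Each coordinate of this point is within $2^{-n'}$ of the corresponding coordinate in (6). Since $G_n$ is closed, the claim follows.

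By (b), the coordinates of a point of $G_n$ are distinct. So (6) shows that $\kappa$ is injective, and its image $K$ is a Cantor set.

Let $S\subset K$ be finite and nonempty, and let $L\subset K\setminus S$ be compact. Choose $n$ with $2^n>|S|$ so large that the points of $S$ lie in different cylinders of level $n$, none of which meets $L$. Let $I$ index these cylinders, and let $\alpha$ be the value of $a_{n,I}$ at the points of $S$.

We can complete $S$ to a tuple as in (6), and we can do so through any prescribed point of $L$. The parameter $\alpha$ is the same for all these tuples. By (b), $Q(\cdot,\alpha)\le s$ on $S$ and $Q(\cdot,\alpha)\ge t$ on the whole of $L$. □

The next lemma uses a weak compactness argument of the kind found in [5, 9].

**Lemma 4.** *If $Q$ resolves no Cantor set, then for every $F$ each sequence $f_j=Q(\cdot,\alpha_j)$ has a subsequence that converges in $F$-measure, in the topology of $[0,\infty]$.*

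*Proof.* Pass to a subsequence along which $\mathbf 1\{f_j\le s\}$ converges weakly in $L^2(F)$ to some $\psi_s:Z\to[0,1]$, for every rational $s\ge0$.

Suppose that $B=\{\psi_s>0,\ \psi_t<1\}$ has positive measure for some rationals $s<t$. For every Borel $G\subset B^k\times B^m$, approximation by finite unions of boxes gives

$$F^{k+m}\Big(G\cap\big(\{f_j\le s\}^k\times\{f_j>t\}^m\big)\Big)\longrightarrow\int_G\psi_s^{\otimes k}\otimes(1-\psi_t)^{\otimes m}\,dF^{k+m}.$$

The limit is positive when $G$ has positive measure. Thus $(s,t,B)$ is a witness, with constant maps $a$, contrary to Lemma 3.

All these sets $B$ are therefore null. Put $g=\inf\{s:\psi_s>0\}$, with $\inf\emptyset=\infty$. Almost everywhere, $\psi_s=0$ for $s<g$ and $\psi_s=1$ for $s>g$. Hence $F\{f_j\le s<g\}\to0$ and $F\{g<s<f_j\}\to0$ for every rational $s\ge0$. This implies convergence in measure to $g$. □

The last lemma combines the absence of ladders with a finite covering argument, as in Wald's proof [10].

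**Lemma 5.** *Suppose that $Q$ resolves no Cantor set and has no ladder. For every $F\in\mathcal P$ and every finite $M$, there is an $F$-integrable $H\ge0$ such that*

$$F\big(Q(\cdot,\alpha)\wedge H\big)\ge R(\alpha)\wedge M\quad\text{for all }\alpha\in\Lambda.\tag{7}$$

*In particular, $Q(\cdot,\alpha)\le H$ almost everywhere whenever $R(\alpha)\le M$.*

*Proof.* Metrize convergence in measure by $d(f,g)=F|\arctan f-\arctan g|$. By Lemma 4, the closure $\mathcal K$ of the set of losses is compact. It suffices to find, for each $g\in\mathcal K$, an integrable $H_g$ that satisfies (7) for the losses in a neighbourhood of $g$. We can then take the maximum over a finite subcover.

If $Fg>M$, choose a constant $N$ with $F(g\wedge N)>M$. The map $f\mapsto F(f\wedge N)$ is continuous, so $H_g=N$ works.

If $Fg\le M$, we claim that there is a $k$ such that every loss $f$ with $d(f,g)<1/k$ satisfies

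$$f\le k\,(g+W_k)\quad\text{almost everywhere.}\tag{8}$$

The right side of (8) then serves as $H_g$.

Suppose that the claim fails. There are losses $f_j\to g$ in measure with $F\{f_j>j(g+W_j)\}>0$. This property is inherited by subsequences, so we may assume that $f_j\to g<\infty$ pointwise on a set $Z_0$ of full measure. Choose $\zeta_j\in Z_0$ with

$$f_j(\zeta_j)>j\,c_j,\qquad c_j=g(\zeta_j)+W_j(\zeta_j).$$

For each fixed $i$ we have $f_j(\zeta_i)\to g(\zeta_i)<c_i$. We can therefore choose a subsequence recursively along which $f_j(\zeta_i)\le c_i$ whenever $j>i$. This subsequence is a ladder, a contradiction. □

The two main results follow. The first is the exact criterion, and the second bounds the rate of convergence.

**Theorem 2.** *For every Borel loss $Q:Z\times\Lambda\to[0,\infty]$, the following are equivalent.*

1. *ERM is strictly consistent for every $F\in\mathcal P$.*
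2. *$Q$ resolves no Cantor set and has no ladder.*
3. *For every $F\in\mathcal P$, we have $\Delta_l^N\to0$ for each finite $N$, and for each finite $M$ some integrable $H$ satisfies (7).*
4. *For every $F\in\mathcal P$ and all $M,\varepsilon>0$, there is a $b>0$ such that $\mathbf P\{X_l(M)>\varepsilon\}\le e^{-bl}$ for all large $l$.*

*Proof.* *1 implies 2.* Suppose first that $Q$ resolves $K$ with levels $s<t$. Take a nonatomic probability $F_0$ on $K$ and numbers $b_k$ with $F_0\{W_k>b_k\}\le3^{-k}$. Conditioning $F_0$ on $\bigcap_k\{W_k\le b_k\}$ gives a nonatomic $F\in\mathcal P$ concentrated on $K$.

Put $c=(s+t)/2$. For every sample $S\subset K$ there is a compact $L\subset K\setminus S$ with $F(L)\ge c/t$. Definition 2 then provides an $\alpha$ with $R(\alpha)\ge c$ and $R_{emp}(\alpha)\le s$. So $\inf_{\Lambda(c)}R_{emp}\le s<c$ almost surely for every $l$, and strict consistency fails.

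Suppose next that there is a ladder. Passing to a subsequence, assume that $Q(\zeta_i,\alpha_i)\ge4^ic_i$. Put

$$p_i=\gamma\,2^{-i}/c_i,\qquad F=\sum_ip_i\delta_{\zeta_i},$$

where $\gamma$ is the normalizing constant. Then $\sum_ip_ic_i=\gamma$. Since $W_k(\zeta_i)\le c_i$ for $i\ge k$, we have $F\in\mathcal P$. Also $R(\alpha_j)\ge\gamma2^j$, so every $\alpha_j$ lies in $\Lambda(2\gamma)$.

Generate the sample from independent indices $i_1,\dots,i_l$ with law $(p_i)$. Using any $j$ larger than all of them, we obtain

$$\inf_{\Lambda(2\gamma)}R_{emp}\le\frac1l\sum_{r=1}^lc_{i_r}.$$

The right side tends to $\gamma$ almost surely, so strict consistency fails again.

*2 implies 3.* Lemmas 2 and 3 give $\Delta_l^N\to0$, and Lemma 5 gives $H$.

*3 implies 4.* From (7) and the inequality $Q\wedge H\le Q\wedge N+(H-N)_+$ we get

$$X_l(M)\le F(H-N)_++\sup_\alpha\,(F-F_l)\big(Q(\cdot,\alpha)\wedge N\big).\tag{9}$$

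Choose $N$ so that the first term is at most $\varepsilon/3$. Once $\Delta_l^N\le\varepsilon/3$, inequality (1) with the constant envelope $N$ gives $\mathbf P\{X_l(M)>\varepsilon\}\le\exp(-l\varepsilon^2/(36N^2))$.

*4 implies 1.* This follows from Lemma 1. □

If $0\le Q\le1$, applying Theorem 2 to $Q$ and $1-Q$ also characterizes two-sided convergence under every distribution. For Borel families, this requires no separability assumption of the kind used in [9].

**Theorem 3.** *Suppose that the subgraphs of the losses have VC dimension at most $h$, where $h\ge1$, and that there is no ladder. For every $F\in\mathcal P$ and finite $M$, there is an integrable $H$ such that*

$$\mathbf P\Big\{X_l(M)>F(H-N)_++\|H\wedge N\|_2\big(c_0\sqrt{h/l}+\varepsilon\big)\Big\}\le e^{-l\varepsilon^2/4}\tag{10}$$

*for all $l$, all $\varepsilon>0$ and all finite $N>0$.*

*Suppose in addition that every $W_k$ lies in $L^2(F)$ and that the losses with $R(\alpha)\le M+1$ form a bounded subset of $L^2(F)$. Then $H$ can be chosen in $L^2(F)$, and (10) also holds with $N=\infty$.*

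*Proof.* No Cantor set is resolved, so Lemma 5 provides $H$. Inequality (9) remains valid with $Q\wedge H\wedge N$ in place of $Q\wedge N$. This change intersects all the subgraphs with one fixed set, which does not increase their VC dimension. Now (1) and (2) give (10).

For the second part, recall that $H$ is the maximum of finitely many constants and functions $k(g+W_k)$ with $Fg\le M$. Each such $g$ is an almost everywhere limit of losses satisfying (8). By dominated convergence, their risks are eventually at most $M+1$. Fatou's lemma then gives $g\in L^2(F)$. Hence $H\in L^2(F)$, and the first argument applies with $N=\infty$. □

The second part gives the rate $l^{-1/2}$ with no condition on the moments of the losses of large risk, and without the logarithmic factors of the second-moment bounds in [12].

The hypothesis on ladders cannot be dropped here. On $Z=\Lambda=\mathbb N$, take $F\{i\}=p_i$ proportional to $i^{-2}$ and $Q(z,\alpha)=p_\alpha^{-1/2}\mathbf 1\{z=\alpha\}$. The VC dimension and all the second moments equal one. For fixed $b>0$, the number of atoms with mass in $[b/l,2b/l]$ tends to infinity. The events that the sample misses them are negatively correlated, and their probabilities stay bounded away from zero. Thus $X_l(1)\ge\sqrt{b/l}$ with probability tending to one, for every $b$.

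The constants in Theorems 2 and 3 depend on $F$, and this is unavoidable. Suppose that some loss is unbounded on $Z$ but has a finite value $q$ at a point $z$. For any $l$, put mass $1/(2l)$ at a point of sufficiently large loss and the rest at $z$. Then $X_l(q+1)\ge1$ with probability at least $1/2$.

## 4 Consequences for practical choices of the loss

From now on $W_k\equiv1$. We first return to pattern recognition, where $R'_{emp}$, unlike $R_{\tau,emp}$, can be computed without knowing $F$.

**Corollary 1.** *Fix a Borel region $C\subset Z$.*

*(a) For any $\tau>0$, ERM is strictly consistent for $Q_\tau$ under every $F$ if and only if $Q_b$ resolves no Cantor set.*

*(b) ERM is strictly consistent for $Q'$ under every $F$ if and only if $Q_b$ resolves no Cantor set and there is no infinite sequence $(\zeta_j,\alpha_j)$ with*

$$\zeta_j\in T_{\alpha_j},\qquad\zeta_i\notin T_{\alpha_j}\ \text{ for all } i<j.\tag{11}$$

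*Under the conditions in (b), every $F$ admits a $\tau_0>0$ such that no value $F(T_\alpha)$ lies in $(0,\tau_0)$. Moreover, almost surely, for all large $l$ every classifier with finite $R'_{emp}$ has $F(T_\alpha)=0$.*

*Proof.* If $Q_b$ resolves $K$, take a nonatomic $F$ on $K$. Every sample is then fitted exactly by a classifier with error probability at least $1/2$. Strict consistency fails for both $Q_\tau$ and $Q'$.

Assume now that $Q_b$ resolves no Cantor set. The same is true of the loss $\mathbf 1_{T_\alpha}$: a set resolved by it must lie in $C$, where the two losses agree. By Theorem 2, with probability tending to one,

$$\sup_\alpha\,(F-F_l)Q_b(\cdot,\alpha)\le\varepsilon,\qquad\sup_\alpha\big(F(T_\alpha)-F_l(T_\alpha)\big)<\tau.$$

On this event, $F(T_\alpha)\ge\tau$ implies $R_{\tau,emp}(\alpha)=\infty$, and all other parameters satisfy $R_\tau-R_{\tau,emp}\le\varepsilon$. Lemma 1 proves (a).

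A Cantor set resolved by $Q'$ would be resolved by $Q_b$ if $s<1$, and by $\mathbf 1_{T_\alpha}$ if $s\ge1$. Hence there is none. A sequence (11) is a ladder for $Q'$ with $c_i=1$. Conversely, every ladder for $Q'$ satisfies (11) after its first term is removed. Theorem 2 now proves (b).

Finally, take $M=2$ in (7). If $F(T_\alpha)>0$, then $2\le1+\int_{T_\alpha}H\,dF$. Since $H$ is integrable, this gives $\tau_0$. If in addition $R'_{emp}(\alpha)$ is finite, then $X_l(2)\ge1$. By statement 4 of Theorem 2 and the Borel–Cantelli lemma, this almost surely happens for only finitely many $l$. □

In case (b) we have $R'=R_\tau$ for $\tau\le\tau_0$. The convergence of $\inf R'_{emp}$ to $\inf R_\tau$ then follows, and the extra hypothesis of Corollary 1 in [3] holds automatically. The sequences (11) are a version, relative to $C$, of the infinite eluder sequences of Hanneke and Xu [19], whose absence characterizes exponential learning curves for ERM in noise-free classification. Ladders extend that notion to arbitrary losses.

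Three examples show how these conditions differ from a finite VC dimension.

- The classifiers on $[0,\infty)$ that use a separate threshold in each interval $[n,n+1)$ have infinite VC dimension. They satisfy (a), because their VC dimension is finite on every compact set.
- The classifiers on $D=[0,1]$ that are positive exactly on $[0,\alpha]$ have VC dimension one. They violate (b) for $C=D\times\{1\}$, as any increasing sequence of inputs shows.
- The classifiers on $D=\mathbb R^d$ that are positive exactly on an affine subspace satisfy (b) for every $C\subset D\times\{1\}$. Their VC dimension is finite, and the inputs in (11) would have to be affinely independent.

The criterion also gives a complete answer for linear models with bounded inputs and unrestricted outputs.

**Corollary 2.** *Let $d\ge2$, $Z=\{(x,y)\in\mathbb R^d\times\mathbb R:|x|\le1\}$ and $\Lambda=\mathbb R^d$. Let $Q=\rho(y-\langle\alpha,x\rangle)$, where $\rho:\mathbb R\to[0,\infty)$ is quasi-convex. ERM is strictly consistent under every distribution if and only if either $\rho$ is bounded, or $\rho(u)\to\infty$ as $|u|\to\infty$ and*

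$$\beta=\sup_{u\in\mathbb R,\ |v|\le1}\frac{1+\rho(u+v)}{1+\rho(u)}<\infty.$$

*Proof.* Each set $\{Q(\cdot,\alpha)\le s\}$ is cut out by at most two half-spaces, so no Cantor set is resolved. It remains to decide when a ladder exists. There is none if $\rho$ is bounded. A finite quasi-convex function is locally bounded and is monotone near each of $\pm\infty$. Up to reflection of $\rho$, three cases remain.

*Case 1: $\rho$ is bounded on $(-\infty,0]$ and tends to infinity at $+\infty$.* Take $0=\theta_0<\theta_1<\dots<1$. In the first two coordinates put

$$x_i=(\cos\theta_i,\sin\theta_i),\qquad\alpha_j=r_j(\sin\theta_{j-1},-\cos\theta_{j-1}),$$

and let $\zeta_i=(x_i,0)$. Then $Q(\zeta_i,\alpha_j)=\rho(r_j\sin(\theta_i-\theta_{j-1}))$. With $c_i=1+\sup_{u\le0}\rho(u)$ and sufficiently large $r_j>0$, this is a ladder.

*Case 2: $\rho$ tends to infinity at both ends and $\beta=\infty$.* After reflection, $\rho$ is nondecreasing on some $[u_0,\infty)$ and $(1+\rho(u+1))/(1+\rho(u))$ is unbounded there. By telescoping, the same holds with the step $1$ replaced by $2^{-j-1}$. Choose $y_j\ge u_0$ such that

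$$\rho(y_j+2^{-j})\ge j\,c_j,\qquad c_j=1+\rho(y_j+2^{-j-1}).$$

For a unit vector $e$, the points $\zeta_j=(e,y_j)$ and the parameters $\alpha_j=-2^{-j}e$ form a ladder.

*Case 3: $\rho$ tends to infinity at both ends and $\beta<\infty$.* Suppose that there is a ladder, with $\zeta_i=(x_i,y_i)$. For each $i$, the sequence $\langle\alpha_j,x_i\rangle$ is bounded in $j$. Finitely many of the $x_i$ span all the others, so the projections of the $\alpha_j$ on this span are bounded. Since $|x_i|\le1$, there is an integer $b$ with $|\langle\alpha_j,x_i\rangle|\le b$ for all $i,j$. Therefore

$$i\,c_i\le Q(\zeta_i,\alpha_i)\le\beta^{2b}\big(1+Q(\zeta_i,\alpha_{i+1})\big)\le2\beta^{2b}c_i,$$

which is impossible for large $i$. □

Thus the squared, absolute, Huber and quantile losses are always strictly consistent in this model, and so is $\cosh u$, while $e^{u^2}$ is not. The hinge, logistic and exponential losses fall under Case 1, in agreement with an example of Telgarsky [20]. That ladder can be adapted to any weights $W_k$ by enlarging $c_i$ and $r_i$. Hence no countable list of moment conditions guarantees strict consistency for these three losses.

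## References

1. V. N. Vapnik and A. Ya. Chervonenkis. On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities. *Theory of Probability and Its Applications* **16** (1971) 264–280.
2. V. N. Vapnik. *Statistical Learning Theory.* (1998) New York: John Wiley & Sons.
3. M. Muselli and F. Ruffino. Consistency of Empirical Risk Minimization for Unbounded Loss Functions. In *Biological and Artificial Intelligence Environments.* (2005) Springer.
4. V. N. Vapnik and A. Ya. Chervonenkis. The Necessary and Sufficient Conditions for Consistency in the Empirical Risk Minimization Method. *Pattern Recognition and Image Analysis* **1** (1991) 283–305.
5. M. Talagrand. The Glivenko–Cantelli Problem. *Annals of Probability* **15** (1987) 837–870.
6. M. Talagrand. The Glivenko–Cantelli Problem, Ten Years Later. *Journal of Theoretical Probability* **9** (1996) 371–384.
7. R. M. Dudley, E. Giné and J. Zinn. Uniform and Universal Glivenko–Cantelli Classes. *Journal of Theoretical Probability* **4** (1991) 485–510.
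8. N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-Sensitive Dimensions, Uniform Convergence, and Learnability. *Journal of the ACM* **44** (1997) 615–631.
9. R. van Handel. The Universal Glivenko–Cantelli Property. *Probability Theory and Related Fields* **155** (2013) 911–934.
10. A. Wald. Note on the Consistency of the Maximum Likelihood Estimate. *Annals of Mathematical Statistics* **20** (1949) 595–601.
11. Z. Artstein and R. J-B Wets. Consistency of Minimizers and the SLLN for Stochastic Programs. *Journal of Convex Analysis* **2** (1995) 1–17.
12. C. Cortes, S. Greenberg and M. Mohri. Relative Deviation Learning Bounds and Generalization with Unbounded Loss Functions. *Annals of Mathematics and Artificial Intelligence* **85** (2019) 45–70.
13. S. Mendelson. Learning without Concentration. *Journal of the ACM* **62** (2015), article 21.
14. I. Boero, I. Hounie, L. F. O. Chamon and A. Ribeiro. Everywhere Learning: Artificial Intelligence with Pointwise Constraints. (2026) arXiv:2606.01557.
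15. A. S. Kechris. *Classical Descriptive Set Theory.* (1995) New York: Springer-Verlag.
16. S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities Using the Entropy Method. *Annals of Probability* **31** (2003) 1583–1614.
17. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* (1996) New York: Springer-Verlag.
18. J. Mycielski. Algebraic Independence and Measure. *Fundamenta Mathematicae* **61** (1967) 165–169.
19. S. Hanneke and M. Xu. Universal Rates of Empirical Risk Minimization. (2024) arXiv:2412.02810.
20. M. Telgarsky. Statistical Consistency of Finite-Dimensional Unregularized Linear Classification. (2012) arXiv preprint.
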